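# Analysis of Gaussian Estimation under Unknown Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

Data are often recorded only when they fall in a region that the analyst does not know. We study the estimation of the mean and covariance of a $d$-dimensional Gaussian, to accuracy $\varepsilon$, from samples truncated to an unknown set of constant mass. When the set has Gaussian surface area at most $\Gamma$, with $\Gamma\ge1$, we give an estimator that uses $d^{O(\Gamma^2/\varepsilon^2)}$ samples and time. A lower bound valid for all estimators shows that, in high dimension, this exponent is optimal up to one factor $\log(1/\varepsilon)$. For $d\le\Gamma^2/\varepsilon^2$ we determine the logarithm of the sample complexity up to a constant factor. The same estimator is much faster when the set has a thin boundary layer: polytopes with $m$ facets take time $d^{O(\log(2m)\log^2(1/\varepsilon))}$, and convex sets take time $d^{O(\sqrt d\log^2(1/\varepsilon))}$.

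## 1. Introduction

Most estimation theory supposes that every draw from a population can be observed. Eligibility rules and the limits of instruments often break this supposition by discarding all draws outside some set. The surviving sample is biased, and one would like to recover the original population from it.

For a Gaussian population and a *known* set, Daskalakis et al. (2018) solved this problem in polynomial time. They also showed that nothing can be done when the set is unknown and arbitrary. Kontonis et al. (2019) therefore bounded its *Gaussian surface area* $\Gamma$, a complexity measure brought into learning theory by Klivans et al. (2008). For restricted covariances they reached accuracy $\varepsilon$ with $d^{O(\Gamma^2/\varepsilon^8)}$ samples, and they proved that $2^{\Omega(\Gamma)}$ samples can be necessary. Lee et al. (2024; 2026a) handled general covariances, again with an exponent polynomial in $1/\varepsilon$.

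These bounds are far apart. Diakonikolas et al. (2024) proved a $d^{\mathrm{poly}(1/\varepsilon)}$ lower bound, but only for statistical query algorithms and on instances that need just polynomially many samples. Polynomial time is known for halfspaces and boxes (Lee et al., 2024), and for sets on whose boundary a low-degree polynomial vanishes (arXiv:2612.08812). To our knowledge, two questions have remained open. What is the correct exponent under a surface area bound? And must the exponent be polynomial in $1/\varepsilon$ for the main examples, namely polytopes with many facets and convex sets?

We address both questions with one estimator, whose general guarantee is Theorem 1. For polytopes and convex sets, Theorem 2 lowers the dependence of the exponent on $\varepsilon$ from polynomial to $\log^2(1/\varepsilon)$. Under a surface area bound alone, Theorem 3 gives the exponent $O(\Gamma^2/\varepsilon^2)$. The covariance is arbitrary and unknown in both results.

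In the other direction, Theorem 4 shows that in high dimension every estimator needs $d^{\Omega(\Gamma^2/(\varepsilon^2\log(1/\varepsilon)))}$ samples, even when the covariance is known. Thus sets of *constant* surface area can already force a sample size exponential in nearly $1/\varepsilon^2$. When $d\le\Gamma^2/\varepsilon^2$, our upper and lower exponents agree up to a constant factor. For much larger $d$ we do not close the remaining factor $\log(1/\varepsilon)$.

## 2. Preliminaries

This section states the problem and introduces the estimator alongside its natural alternatives.

### 2.1. Problem Setup

Let $G=\mathcal N(\mu,\Sigma)$ be a Gaussian measure on $\mathbb R^d$, with $d\ge2$ and $\Sigma\succ0$, and let $S$ be a Borel set. We observe independent draws from $P=G(\cdot\mid S)$. None of $\mu,\Sigma,S$ is known. Given $\varepsilon\in(0,1/2]$, we want
$$\mathrm{err}:=\|\Sigma^{-1/2}(\hat\mu-\mu)\|+\|\Sigma^{-1/2}(\hat\Sigma-\Sigma)\Sigma^{-1/2}\|_F<\varepsilon .$$
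The estimated Gaussian is then within $O(\varepsilon)$ of $G$ in total variation.

**Assumption 1 (Mass assumption)** *$G(S)\ge\alpha$ for a known $\alpha\in(0,1/2]$.*

Distances to sets are measured in the norm $\|\Sigma^{-1/2}x\|$. The surface area of $S$ under $G$ is
$$\Gamma_G(S):=\liminf_{h\downarrow0}\frac{G(\{x\notin S:\mathrm{dist}(x,S)<h\})}{h}.$$
The loss, the mass and these distances are all invariant under affine changes of coordinates. Constants in $O(\cdot)$ are absolute, and time is counted in arithmetic operations.

Write $\gamma=\mathcal N(0,I)$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The function $\mathcal I=\varphi\circ\Phi^{-1}$ is concave on $[0,1]$, symmetric about $1/2$ and zero at both ends. On $(0,1/2]$ it satisfies $\mathcal I(s)=\Theta(s\sqrt{\log(1/s)})$. We use the following known facts.

**(F1)** Under any Gaussian measure, a polynomial $R$ of degree at most two satisfies $\|R\|_q\le(q-1)\|R\|_2$ for $q\ge2$ (Nelson, 1973). If $\|R\|_2=1$, then $\Pr(|R|\le s)=O(\sqrt s)$ (Carbery & Wright, 2001).

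**(F2)** Sets $A,A'$ at Euclidean distance at least $r$ satisfy $\gamma(A)\gamma(A')\le e^{-r^2/4}$ (Maurey, 1991).

**(F3)** Every Lipschitz $f:\mathbb R^d\to[0,1]$ satisfies $\mathcal I(\mathbb E_\gamma f)\le\mathbb E_\gamma[\mathcal I(f)+\|\nabla f\|]$ (Bobkov, 1997).

**(F4)** Let $f_w(x)=\psi_x(\langle w,V(x)\rangle)$, where each $\psi_x$ is 1-Lipschitz and vanishes at zero. For an i.i.d. sample, the nonnegative variable $\sup_{\|w\|\le1}(\frac1n\sum_if_w(X_i)-\mathbb Ef_w)$ has mean at most $2\sqrt{\mathbb E\|V\|^2/n}$. This follows from symmetrization and contraction (Ledoux & Talagrand, 1991).

**(F5)** The total variation distance between $\mathcal N(0,A)$ and $\mathcal N(0,I)$ is at most $\frac32\|A-I\|_F$ (Devroye et al., 2018).

### 2.2. A Direct Expansion?

Following Daskalakis et al. (2018), we spend a first batch of $n$ samples on an affine change of coordinates that makes their empirical mean $0$ and their empirical covariance $I$. In the new coordinates,
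$$\frac{dP}{d\gamma}=\mathbf 1_S\,e^{Q},\qquad Q:=\log\frac{dG}{d\gamma}-\log G(S),$$
and $Q$ is a quadratic polynomial.

**Lemma 1** *There is an absolute constant $c_0\ge1$ such that, with $M=\alpha^{-c_0}$ and $n\ge Md^2$, the new coordinates satisfy, with probability at least $0.95$,*
$$\Sigma\succeq M^{-2}I,\qquad\|Q\|_{L^2(\gamma)}\le M,\qquad\|Q\|_{L^2(G)}\le M.\tag{1}$$

*Proof:* Start in coordinates where $G$ is standard, and let $b$ and $V$ be the mean and covariance of $P$. Since $\|dP/dG\|_{L^2(G)}^2\le1/\alpha$, Bessel's inequality gives
$$\|b\|^2+\tfrac12\|V+bb^\top-I\|_F^2\le1/\alpha .$$
Each one-dimensional marginal of $P$ has density at most $1/(\alpha\sqrt{2\pi})$, so $V\succeq\frac{\alpha^2}{2}I$. Also $\mathbb E_P\|X\|^4\le3d^2/\alpha$. By Chebyshev's inequality, with probability at least $0.95$ the empirical $\hat b,\hat V$ are within $\alpha^2/4$ of $b,V$ in Euclidean and Frobenius norm. Then $\|\hat b\|$, $\|\hat V-I\|_F$ and $\|\hat V^{-1}\|$ are at most $\alpha^{-O(1)}$. Up to a rotation, the new coordinates have $\mu=-\hat V^{-1/2}\hat b$ and $\Sigma=\hat V^{-1}$, so $(\mu,\Sigma)$ obeys bounds of the same form.

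Under $\gamma$, the function $\log(dG/d\gamma)$ has variance $\frac12\|I-\Sigma^{-1}\|_F^2+\|\Sigma^{-1}\mu\|^2$. Its mean is $-\frac12\sum_i(\lambda_i-1-\log\lambda_i)-\frac12\mu^\top\Sigma^{-1}\mu$, where the $\lambda_i$ are the eigenvalues of $\Sigma^{-1}$. Both are $\alpha^{-O(1)}$ in size, because $0\le\lambda-1-\log\lambda\le(\lambda-1)^2/\lambda$. Exchanging the two Gaussians gives the bound in $L^2(G)$. ∎

One could now expand $dP/d\gamma$ in Hermite polynomials, as Kontonis et al. (2019) do. There are two difficulties. The density ratio jumps at the boundary of $S$, so the expansion converges slowly. Moreover, (1) allows $\Sigma$ to have eigenvalues above $2$, in which case the ratio need not be square integrable.

### 2.3. A Reweighted Expansion?

We meet the first difficulty by adding noise, and the second by reweighting the sample. The estimator has one tuning parameter, the resolution $\tau\in(0,1]$. With $c_1$ a sufficiently small absolute constant, put
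$$\eta=c_1\alpha^2\varepsilon,\qquad\beta=c_1\alpha^5,\qquad\xi=\frac{\beta\eta}{300},\qquad\ell=\Big\lceil\log\frac1{\alpha\xi}\Big\rceil,$$
$$B=2e^{2eM\ell},\qquad j=\Big\lceil\log\frac B\xi\Big\rceil,\qquad L=2eMj,\qquad t=\frac{\tau}{2M},\qquad\rho=\sqrt{1-t^2},$$
$$k=\Big\lceil\frac{L+2\ell}{t^2}\Big\rceil,\qquad D=\binom{d+k}{k},\qquad n=\Big\lceil\frac{400\,e^LD^2}{\xi^2}\Big\rceil .$$
These choices give $n\ge Md^2$ and $\ell=O(\log(1/\eta))$, as well as
$$k\le\alpha^{-O(1)}\frac{\ell}{\tau^2},\qquad n\le D^2(1/\varepsilon)^{\alpha^{-O(1)}},\qquad n\le d^{O(k)}.\tag{2}$$

Let $\Psi=(H_a)_{|a|\le k}$ be the vector of the $D$ orthonormal Hermite polynomials of degree at most $k$. On a second batch $X_1,\dots,X_n$, solve the semidefinite program
$$\max_v\ \frac1n\sum_iv_i\qquad\text{s.t.}\quad0\le v_i\le1,\qquad\frac1n\sum_iv_i\Psi(X_i)\Psi(X_i)^\top\preceq BI.\tag{3}$$
From its solution $\hat v$, form
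$$\hat u(y)=\sum_{|a|\le k}\rho^{|a|}\Big(\frac1n\sum_i\hat v_iH_a(X_i)\Big)H_a(y).$$

On a third batch $X_1',\dots,X_n'$, set $Y_i=\rho X_i'+tZ_i$ with independent $Z_i\sim\gamma$. Solve the linear program
$$\min_{\deg R\le2}\ \frac1n\sum_i|\log\hat u(Y_i)-R(Y_i)|,\tag{4}$$
reading $\log\hat u$ as $0$ wherever $\hat u\le0$. If the solution $\hat R$ makes $e^{\hat R}\gamma$ proportional to a Gaussian $\mathcal N(\hat\mu_t,\hat\Sigma_t)$, output
$$\hat\mu=\hat\mu_t/\rho,\qquad\hat\Sigma=(\hat\Sigma_t-t^2I)/\rho^2,$$
mapped back to the original coordinates. Otherwise the output is arbitrary. The analysis tolerates objective errors $\xi$ in (3) and $\eta$ in (4), so the running time is polynomial in $n$.

Choosing box-constrained sample weights by a moment criterion goes back to kernel mean matching (Huang et al., 2007). The spectral constraint in (3) is a form of outlier removal (Awasthi et al., 2017; Diakonikolas et al., 2018; Goel et al., 2024). Smoothing before truncating an orthogonal expansion is used by Feldman et al. (2020) and Pesenti et al. (2026).

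### 2.4. Set-first Estimators

Another approach learns $S$ by polynomial approximation and then treats the learned set as known (Lee et al., 2024; 2026a). We compare with it in Section 4.4.

## 3. Motivation

Suppose that an individual enters a data set only after passing $m$ undisclosed linear tests. Then $S$ is a polytope, with surface area $O(\sqrt{\log(2m)})$. With an exponent polynomial in $1/\varepsilon$, the cost of removing the selection bias becomes prohibitive at quite modest accuracy.

Surface area, however, describes $S$ only at an infinitesimal scale. Polytopes are also regular at a fixed scale. Let $S^{-h}=\{x:\mathrm{dist}(x,S^c)\ge h\}$. For all $h>0$,
$$G(S\setminus S^{-h})\le\begin{cases}(\sqrt{2\log m}+2)\,h&\text{if $S$ is an intersection of $m$ halfspaces},\\ O(d^{1/4})\,h&\text{if $S$ is convex}.\end{cases}\tag{5}$$
The first bound is Nazarov's inequality (see Chernozhukov et al., 2017). The second follows from Ball (1993); see Bentkus (2003). Boundary conditions of this kind have been used in learning with distribution shift by Chandrasekaran et al. (2024).

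Under (5), most observations lie well inside $S$, where the observed density is exactly proportional to the Gaussian one. A general set of small surface area may instead have tiny holes everywhere. The next section shows that this difference decides the complexity of estimation.

## 4. Theoretical Analysis

In Sections 4.1 and 4.2 we work in coordinates satisfying (1).

### 4.1. The population version

Let $Y=\rho X+tZ$, with $Z\sim\gamma$ independent of $X$. When $X\sim G$, the law of $Y$ is $G_t=\mathcal N(\rho\mu,\Sigma_t)$, where $\Sigma_t=\rho^2\Sigma+t^2I\preceq2\Sigma$. Under this joint law define
$$\pi(y)=\Pr(X\in S\mid Y=y).$$
When $X\sim P$, the law of $Y$ is $P_t=\pi G_t/G(S)$. Hence $P_t\le G_t/\alpha$, and $u:=dP_t/d\gamma$ satisfies
$$\log u=Q_t+\log\pi,\qquad Q_t:=\log\frac{dG_t}{d\gamma}-\log G(S).$$
So $\log u$ is close to the quadratic $Q_t$ wherever $\pi$ is close to one. We show that this is needed only outside a set of small *constant* probability.

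Let $\Delta$ be any quadratic and write $\|\Delta\|$ for its $L^2(G_t)$ norm. By (F1) and $P_t\le G_t/\alpha$, there is an absolute $c_2>0$ such that $|\Delta|\ge2c_2\alpha^2\|\Delta\|$ with $P_t$-probability at least $1/2$. Let $E$ be a set with $P_t(E)\le2\beta$, and put $s_E=1-2\cdot\mathbf 1_E$. For small $c_1$, the Cauchy–Schwarz inequality gives
$$\mathbb E_{P_t}\big[s_E|\Delta|\big]\ge\big(c_2\alpha^2-2\sqrt{2\beta/\alpha}\big)\|\Delta\|\ge\tfrac34c_2\alpha^2\|\Delta\|.\tag{6}$$
If a residual function $r$ satisfies $|r|\le4\eta$ outside $E$, the triangle inequality gives, at every point,
$$|r-\Delta|-|r|\ge s_E|\Delta|-8\eta.\tag{7}$$
A least absolute deviation fit to $Q_t+r$ therefore recovers $Q_t$ to within $O(\eta/\alpha^2)$, however large $r$ is on $E$.

It remains to convert an error in the quadratic into an error in the parameters. Suppose $\hat R=Q_t+\Delta$ with $\|\Delta\|\le1/4$. In coordinates $z$ where $G_t$ is standard, write $\Delta=\text{const}+b^\top z+\frac12z^\top Az$ with $A$ symmetric. Then $\|b\|^2+\frac12\|A\|_F^2\le\|\Delta\|^2$, and $e^{\hat R}\gamma\propto e^\Delta G_t$ normalizes to $\mathcal N((I-A)^{-1}b,(I-A)^{-1})$. So $(\hat\mu_t,\hat\Sigma_t)$ has loss $O(\|\Delta\|)$ relative to $G_t$. Since $\Sigma_t\preceq2\Sigma$ and $\rho^2\ge3/4$,
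$$\mathrm{err}=O(\|\Delta\|).\tag{8}$$

### 4.2. The empirical version

We first show that $\hat u$ is close to $u$ in $L^1(\gamma)$. As in the analysis of kernel mean matching by Yu & Szepesvári (2012), we insert an approximant that the algorithm never sees, and compare the computed weights with unknown feasible ones.

Let $f=\mathrm{sign}(\hat u-u)$ and $g(x)=\mathbb Ef(\rho x+tZ)$. The Hermite coefficients of $g$ are those of $f$ multiplied by $\rho^{|a|}$. Hence, if $p$ is the part of $g$ of degree at most $k$,
$$|g|\le1,\qquad\|p\|_{L^2(\gamma)}\le1,\qquad\|g-p\|_{L^2(\gamma)}\le\rho^k .$$
Moreover $\int f\hat u\,d\gamma=\frac1n\sum_i\hat v_ip(X_i)$ and $\int fu\,d\gamma=\mathbb E_Pg$. With $N=\{Q\le L\}$, we obtain
$$\begin{aligned}\|\hat u-u\|_{L^1(\gamma)}={}&\frac1n\sum_i\hat v_i\,(p\mathbf 1_{N^c})(X_i)-\frac1n\sum_i(1-\hat v_i)\,(p\mathbf 1_N)(X_i)\\&+\Big(\frac1n\sum_i(p\mathbf 1_N)(X_i)-\mathbb E_P[p\mathbf 1_N]\Big)+\Big(\mathbb E_P[p\mathbf 1_N]-\mathbb E_Pg\Big).\end{aligned}\tag{9}$$
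The polynomial $p$ depends on the data, so all sampling errors below are bounded uniformly over the unit ball of polynomials of degree at most $k$.

We will use one tail bound. By (1) and (F1), under both $\gamma$ and $G$, and for every integer $i\ge1$,
$$\mathbb E\Big(\frac{Q}{2eMi}\Big)^{2i}\le e^{-2i}.\tag{10}$$
Taking $i=\ell$ under $G$, and using $j\ge\ell$, gives $P(N^c)\le P(Q>2eM\ell)\le\xi$.

*The last term.* On $N$ we have $dP/d\gamma\le e^L$. Therefore
$$\mathbb E_P\big[|p-g|\mathbf 1_N\big]\le e^{L/2}\rho^k\le e^{(L-kt^2)/2}\le\xi.\tag{11}$$
Together with $P(N^c)\le\xi$, this bounds the last term of (9) by $2\xi$.

*The first term.* The constraint in (3) says that $\frac1n\sum_i\hat v_iR(X_i)^2\le B\,\mathbb E_\gamma R^2$ for every polynomial $R$ of degree at most $k$. Apply this to $(Q/L)^j$, whose degree is at most $2j\le k$. By (10) under $\gamma$,
$$\frac1n\sum_i\hat v_i\mathbf 1_{N^c}(X_i)\le Be^{-2j}\le\frac{\xi^2}B.$$
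Apply the constraint also to $p$. By Cauchy–Schwarz, the first term is at most $\sqrt{B\cdot\xi^2/B}=\xi$. Thus every feasible weighting suppresses the region where the density ratio is large, although this region is unknown.

*The discarded weight.* Consider the ideal weights
$$v^*(x)=\mathbf 1\{Q(x)\le2eM\ell,\ \|\Psi(x)\|^2\le BD/\xi\}.$$
The density ratio is at most $B/2$ on $\{Q\le2eM\ell\}$, so $\mathbb E_P[v^*\Psi\Psi^\top]\preceq\frac B2I$. Since $\mathbb E_\gamma\|\Psi\|^2=D$, Markov's inequality also gives $\mathbb E_P[1-v^*]\le2\xi$.

The empirical mean of $v^*\Psi\Psi^\top$ has mean squared Frobenius error at most $(BD/\xi)^2/n\le B^2/400$. Hence $(v^*(X_i))_i$ is feasible for (3) with probability at least $0.99$. With probability at least $0.99$, it discards at most a $200\xi$ fraction of the sample. By optimality of $\hat v$, with probability at least $0.98$,
$$\frac1n\sum_i(1-\hat v_i)\le200\xi.\tag{12}$$

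*The second and third terms.* Since $0\le1-\hat v_i\le1$ and $|p|\le1+(|p|-1)_+$, the second term is at most
$$\frac1n\sum_i(1-\hat v_i)+\frac1n\sum_i\big((|p|-1)_+\mathbf 1_N\big)(X_i)$$
in absolute value. As $(|p|-1)_+\le|p-g|$, the population version of the last average is at most $\xi$ by (11). Its sampling error and the third term of (9) are both covered by (F4) with $V=\Psi\mathbf 1_N$, for which $\mathbb E_P\|V\|^2\le e^LD$. Each supremum has mean at most $\xi/10$, so their sum is at most $20\xi$ with probability at least $0.99$.

Adding the bounds, with probability at least $0.97$,
$$\|\hat u-u\|_{L^1(\gamma)}\le224\,\xi\le\beta\eta.\tag{13}$$
No regularity of $S$ has been used so far. It enters through a single condition.

**Theorem 1** *Under Assumption 1, suppose that $\tau\in(0,1]$ is such that, whenever (1) holds,*
$$P_t(\pi<1-\eta)\le\beta.\tag{14}$$
*Then the estimator of Section 2.3 has $\mathrm{err}<\varepsilon$ with probability at least $0.9$. It uses $3n$ samples and time polynomial in $n$, where $n$ satisfies (2).*

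*Proof:* Condition on the first two batches, and suppose that (1) and (13) hold. Let
$$E=\{\pi<1-\eta\}\cup\{|\hat u/u-1|>\eta\}.$$
Since $\mathbb E_{P_t}|\hat u/u-1|\le\|\hat u-u\|_{L^1(\gamma)}$, we have $P_t(E)\le2\beta$. Outside $E$, the residual $r=\log\hat u-Q_t$ satisfies $|r|\le4\eta$.

Apply (F4) to the functions $-s_E|\Delta|$, taking for $V$ an orthonormal basis of the quadratics in $L^2(G_t)$. Here $\mathbb E_{P_t}\|V\|^2\le D/\alpha$. With probability at least $0.99$, the supremum is at most $200\sqrt{D/(\alpha n)}\le c_2\alpha^2/4$. By (6) and homogeneity, every quadratic $\Delta$ then satisfies
$$\frac1n\sum_is_E(Y_i)|\Delta(Y_i)|\ge\tfrac12c_2\alpha^2\|\Delta\|.$$
For $\Delta=\hat R-Q_t$, optimality in (4) together with (7) bounds the left side by $8\eta$. Hence $\|\Delta\|\le16c_1\varepsilon/c_2$, and (8) gives $\mathrm{err}<\varepsilon$ for small $c_1$. The failure probabilities add up to at most $0.09$. ∎

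To verify (14), we use the posterior under $X\sim G$. Given $Y$, the variable $X$ is Gaussian with covariance
$$C=\big(\Sigma^{-1}+\rho^2t^{-2}I\big)^{-1}\preceq t^2\rho^{-2}I\preceq\tau^2\Sigma.\tag{15}$$
It is thus the image of a standard Gaussian vector under an affine map that is $\tau$-Lipschitz into our distance. We begin with the favourable case.

**Theorem 2** *Under Assumption 1, suppose that $P(S\setminus S^{-h})\le\beta/2$ for some $h\in(0,1]$. With $\tau=h/(2\sqrt\ell)$, the estimator has $\mathrm{err}<\varepsilon$ with probability at least $0.9$. It uses $d^{O(k)}$ samples and time, where*
$$k\le\alpha^{-O(1)}h^{-2}\log^2(1/\varepsilon).$$
*In particular, one can take $k\le\alpha^{-O(1)}\log(2m)\log^2(1/\varepsilon)$ for intersections of $m$ halfspaces, and $k\le\alpha^{-O(1)}\sqrt d\log^2(1/\varepsilon)$ for convex sets.*

*Proof:* Let $\pi^-(y)=\Pr(X\in S^{-h}\mid Y=y)$ under $X\sim G$. Under that law, the event $\{X\in S^{-h},\ \pi^-(Y)<\alpha\beta/2\}$ has probability at most $\alpha\beta/2$. Conditioning on $X\in S$ gives
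$$P_t(\pi^-<\alpha\beta/2)\le P(S\setminus S^{-h})+\beta/2\le\beta.$$
The sets $S^{-h}$ and $S^c$ are at distance at least $h$. By (15) and (F2),
$$\pi^-(1-\pi)\le e^{-h^2/(4\tau^2)}=e^{-\ell}\le\alpha\beta\eta/2 .$$
So $\pi\ge1-\eta$ wherever $\pi^-\ge\alpha\beta/2$, which proves (14). The bound on $k$ follows from (2), and the two examples from (5). ∎

A bound on the surface area alone provides no such $h$. We then use the local form of Gaussian isoperimetry due to Bakry & Ledoux (1996), which we derive for our anisotropic noise.

**Theorem 3** *Under Assumption 1, suppose that $\Gamma_G(S)\le\Gamma$. With $\tau=\min\{1,\alpha\beta\,\mathcal I(\eta)/\Gamma\}$, the estimator has $\mathrm{err}<\varepsilon$ with probability at least $0.9$. Its sample size and running time are at most $d^{O(k)}$, and also at most $\binom{d+k}{k}^{O(1)}(1/\varepsilon)^{\alpha^{-O(1)}}$, where*
$$k\le\alpha^{-O(1)}\Big(\frac{\Gamma^2}{\varepsilon^2}+\log\frac1\varepsilon\Big).$$

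*Proof:* Let $f_h(x)=(1-\mathrm{dist}(x,S)/h)_+$ and $A_h=\{x\notin S:\mathrm{dist}(x,S)<h\}$. Outside $A_h$ we have $f_h=\mathbf 1_S$, so $\mathcal I(f_h)$ and $\nabla f_h$ vanish almost everywhere there. Apply (F3) conditionally on $Y$, use (15), and average over $Y\sim G_t$:
$$\mathbb E\,\mathcal I\big(\mathbb E[f_h(X)\mid Y]\big)\le(1+\tau/h)\,G(A_h).$$
Let $h\to0$ along a sequence attaining the liminf in $\Gamma_G(S)$. Then $G(A_h)\to0$, so $\mathbb E[f_h(X)\mid Y]\to\pi(Y)$ in $L^1$. Since $\mathcal I$ is bounded and continuous,
$$\mathbb E_{G_t}\mathcal I(\pi)\le\tau\Gamma.$$
By concavity and symmetry, $\mathcal I(s)\ge s\,\mathcal I(\eta)$ for $s\le1-\eta$. Therefore
$$P_t(\pi<1-\eta)\le\frac1\alpha\,\mathbb E_{G_t}\big[\pi\mathbf 1\{\pi<1-\eta\}\big]\le\frac{\tau\Gamma}{\alpha\,\mathcal I(\eta)}\le\beta,$$
which is (14). Finally, $\mathcal I(\eta)^2=\Theta(\eta^2\log(1/\eta))$ and $\ell=O(\log(1/\eta))$. The logarithms cancel in $\ell/\mathcal I(\eta)^2$, and (2) gives the bound on $k$. ∎

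### 4.3. The lower bound

The exponent in Theorem 3 is much larger than that in Theorem 2. The next result shows that no estimator can avoid this loss.

**Theorem 4** *There is an absolute constant $c>0$ with the following property. Let $\varepsilon\le1/100$ and $K=\Gamma^2/\varepsilon^2$. Suppose that an estimator using $n$ samples achieves $\|\hat\mu-\mu\|<\varepsilon$ with probability at least $2/3$ whenever*
$$G=\mathcal N(\pm\varepsilon e_1,I),\qquad G(S)\ge\tfrac12,\qquad\max\{\Gamma_G(S),\Gamma_\gamma(S)\}\le\Gamma .$$
*Then:*

*(a) $n\ge\frac1{300}\big(\frac{d-1}{8q}\big)^{q/2}$ for every integer $1\le q\le cK/\log(1/\varepsilon)$;*

*(b) $n\ge\frac1{300}\big(\frac{cK}{m}\big)^{m/4}$ for every integer $1\le m\le\min\{d-1,cK\}$.*

As in the lower bounds of Daskalakis et al. (2018) and Kontonis et al. (2019), a random set will imitate independent rejection. The work lies in achieving this with little surface area.

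*Proof:* Let $G=\mathcal N(\varepsilon e_1,I)$, and set
$$\Lambda(x_1)=\varepsilon\big(1+2(x_1)_+\big),\qquad s(x_1)=e^{-\Lambda(x_1)}.$$
Under both $G$ and $\gamma$ we have $\mathbb E[1-s]\le\mathbb E\Lambda\le2\varepsilon$. If draws from $G$ are kept independently with probability $s(x_1)$, the survivors have a law $\nu$ proportional to $e^{-\varepsilon|x_1|}\gamma$. This law is invariant under $x_1\mapsto-x_1$.

*Reduction.* Let $X_1,X_2,\dots$ be independent draws from $G$. We claim that no random set $S$, independent of these draws, has all three of the following properties.

1. $\Pr(x\in S)=s(x_1)$ for every $x$.
2. $\mathbb E\,\Gamma_G(S)\le\Gamma/40$ and $\mathbb E\,\Gamma_\gamma(S)\le\Gamma/40$.
3. The law of $(X_i,\mathbf 1_S(X_i))_{i\le2n}$ is within total variation $1/50$ of the law obtained by keeping each draw independently with probability $s$.

Suppose that such a set exists. By properties 1 and 2 and Markov's inequality, it violates the hypotheses of the theorem with probability at most $4\varepsilon+1/20$. Given $S$, the first $n$ draws that fall in $S$ form a truncated sample.

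Under independent rejection, more than $n$ of the first $2n$ draws are rejected with probability at most $4\varepsilon$. By property 3, the truncated sample can thus be coupled with a sample from $\nu^n$ so that the two differ with probability at most $4\varepsilon+1/50$. On $\nu^n$, the estimator therefore satisfies $\|\hat\mu-\varepsilon e_1\|<\varepsilon$ with probability at least
$$\tfrac23-8\varepsilon-\tfrac1{20}-\tfrac1{50}>\tfrac12 .$$
Reflecting $G$ and $S$ gives the same conclusion for $-\varepsilon e_1$. The two events are disjoint, which proves the claim. It remains to construct such a set whenever (a) or (b) fails.

*Part (a).* We may assume $8q\le d-1$, since otherwise the bound is below one. Put $\theta=(8q/(d-1))^{q/2}$. Write $x=(x_1,y)$, and define
$$\hat y=\frac{(y,1)}{\sqrt{1+\|y\|^2}},\qquad W(y)=\langle T,\hat y^{\otimes q}\rangle,$$
where the tensor $T$ has independent standard normal entries. The field $W$ has covariance $\langle\hat y,\hat y'\rangle^q$. Its variance is constant, so $W(y)$ is independent of $\nabla W(y)$. Also,
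$$\mathbb E_T\|\nabla W(y)\|^2=q\sum_i\|\partial_i\hat y\|^2\le\frac{q(d-1)}{1+\|y\|^2}.$$
For standard Gaussian $y$, the right side has mean at most $q(d-1)/(d-3)\le2q$.

Let $\sigma^2=\theta/2$, and let $\zeta\sim\mathcal N(0,\sigma^2)$ be independent of $T$, with density $\omega$. Put $a=\Phi^{-1}\circ s$ and
$$U(x)=\sqrt{1-\sigma^2}\,W(y)-a(x_1),\qquad S=\{U\le\zeta\}.$$
Property 1 holds because $\sqrt{1-\sigma^2}\,W(y)-\zeta$ is standard normal.

For property 2, fix $T$. The function $U$ is Lipschitz, since $W$ is Lipschitz and $|a'|\le2\varepsilon s/\mathcal I(s)$ is bounded for $s\le e^{-\varepsilon}$. A point $x\notin S$ can be within distance $h$ of $S$ only if
$$\inf_{\|x'-x\|<h}U(x')\le\zeta<U(x).$$
The probability of this event, divided by $h$, is uniformly bounded and tends to $\omega(U(x))\|\nabla U(x)\|$ for almost every $x$. Fatou's lemma and dominated convergence give
$$\mathbb E_\zeta\,\Gamma_G(S)\le\mathbb E_G\big[\omega(U)\|\nabla U\|\big].$$
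Now average over $T$. We have $\mathbb E_T\,\omega(U(x))=\varphi(a)=\mathcal I(s)$ and $\varphi(a)|a'|=|s'|\le2\varepsilon$. Using the independence of $W$ and $\nabla W$, the independence of $x_1$ and $y$, and Jensen's inequality,
$$\mathbb E\,\Gamma_G(S)\le\sqrt{2q}\;\mathbb E_G\,\mathcal I(1-s)+2\varepsilon\le\sqrt{2q}\;\mathcal I(2\varepsilon)+2\varepsilon=O\big(\varepsilon\sqrt{q\log(1/\varepsilon)}\big).$$
This is at most $\Gamma/40$ for small $c$. The same computation applies to $\gamma$.

For property 3, let $y,y'$ be independent standard Gaussian vectors, and let $\kappa$ be the cosine of their angle. Then $|\langle\hat y,\hat y'\rangle|\le|\kappa|+1/\|y\|$, and
$$\mathbb E\kappa^{2q}=\prod_{i=0}^{q-1}\frac{2i+1}{d-1+2i}\le\Big(\frac{2q}{d-1}\Big)^q,\qquad\mathbb E\|y\|^{-2q}=\prod_{i=1}^q\frac1{d-1-2i}\le\Big(\frac2{d-1}\Big)^q.$$
Minkowski's inequality gives $\mathbb E\langle\hat y,\hat y'\rangle^{2q}\le\theta^2$.

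Given $X_1,\dots,X_{2n}$, the values $\sqrt{1-\sigma^2}\,W(y_i)-\zeta$ are jointly Gaussian, with a covariance matrix $A$ of unit diagonal. Each off-diagonal entry has root mean square at most $\theta+\sigma^2\le2\theta$, so $\mathbb E\|A-I\|_F\le4n\theta$. Replacing $A$ by $I$ gives independent rejection. By (F5), the total variation distance is at most $6n\theta$, which is below $1/50$ if (a) fails.

*Part (b).* Now let $y=(x_2,\dots,x_{m+1})$ and $r=160m/\sqrt K$. Let $\Pi$ be a homogeneous Poisson process in $\mathbb R^m$ that places on average $\varepsilon$ points in a ball of radius $r$. Define
$$R(x_1)=r\big(\Lambda(x_1)/\varepsilon\big)^{1/m},\qquad S=\{x:\mathrm{dist}(y,\Pi)\ge R(x_1)\}.$$
A ball of radius $R(x_1)$ is empty with probability $e^{-\Lambda(x_1)}$, which is property 1.

The function $\mathrm{dist}(y,\Pi)-R(x_1)$ is $\lambda$-Lipschitz with $\lambda=1+2r/m$. So if $x\notin S$ is within distance $h$ of $S$, some point of $\Pi$ lies at distance between $R-\lambda h$ and $R$ from $y$. Since $R\ge r$, the expected number of such points is at most
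$$\frac{\varepsilon mR^{m-1}\lambda h}{r^m}\le\frac mr\,\lambda h\,\Lambda(x_1).$$
By Fatou's lemma, both expected surface areas are at most $2\varepsilon(m/r+2)=\Gamma/80+4\varepsilon$. As $K\ge1/c$, property 2 holds for small $c$.

Given the draws, their memberships in $S$ are independent unless two of the balls with centres $y_i$ and radii $R_i=R(X_{i,1})$ intersect. The difference $y_1-y_2$ is independent of the radii and has density at most $(4\pi)^{-m/2}$. The unit ball has volume at most $(2\pi e/m)^{m/2}$, and
$$\mathbb E(R_1+R_2)^m\le2^m\,\mathbb ER_1^m\le2^{m+1}r^m .$$
A given pair of balls thus intersects with probability at most $2(2er^2/m)^{m/2}\le2(m/(cK))^{m/2}$, for small $c$. There are at most $2n^2$ pairs. The total variation distance is therefore at most $4n^2(m/(cK))^{m/2}$, which is below $1/50$ if (b) fails. ∎

### 4.4. Discussion

Fix $\alpha=1/2$, let $\Gamma\ge1$, and let $\varepsilon$ be below a small absolute constant. Put $K=\Gamma^2/\varepsilon^2$. Let $n^*$ be the least sample size for which some estimator achieves $\mathrm{err}<\varepsilon$ with probability at least $2/3$ on all instances with $\Gamma_G(S)\le\Gamma$. Theorem 3 has $k=O(K)$. In Theorem 4, take $m=\min\{d-1,\lfloor cK/e\rfloor\}$ and $q=\lfloor cK/\log(1/\varepsilon)\rfloor$. We obtain
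$$\log n^*=\Theta\Big(d\log\frac{eK}{d}\Big)\qquad\text{for }2\le d\le K,$$
$$\Omega\Big(\frac{K}{\log(1/\varepsilon)}\log\frac{ed}{K}\Big)\le\log n^*\le O\Big(K\log\frac{ed}{K}\Big)\qquad\text{for }d\ge K.$$
The upper bounds hold for the running time as well.

Comparing with earlier work, we observe the following.

1) The exponent $\Gamma^2/\varepsilon^8$ of Kontonis et al. (2019) drops to $\Gamma^2/\varepsilon^2$, with no restriction on the covariance. For a small constant $\varepsilon$ and $d\ge K^2$, their lower bound $2^{\Omega(\Gamma)}$ rises to the exact order $d^{\Theta(\Gamma^2)}$.

2) Set-first estimators need a polynomial that approximates $\mathbf 1_S$ to an error polynomial in $\varepsilon$. Even at $L^1$ error $\varepsilon$, the known degree bound is $\tilde O(\Gamma^2/\varepsilon^2)$ (Pesenti et al., 2026; Lee et al., 2026b), and a single halfspace requires degree $\Omega(1/\varepsilon^2)$ (see Diakonikolas et al., 2021). Theorem 2 avoids this barrier because (14) allows the estimator to ignore a constant fraction of the data near the boundary.

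3) Theorem 3 needs the surface area bound only under the unknown Gaussian. The hard sets of Theorem 4 satisfy it under the standard Gaussian too. They do not rule out faster algorithms for more structured classes, as Theorem 2 illustrates.

## 5. Conclusion

For a Gaussian truncated to an unknown set of surface area $\Gamma$, both the sample complexity and the running time are governed by $\Gamma^2/\varepsilon^2$. Our upper and lower exponents match up to a constant factor when $d\le\Gamma^2/\varepsilon^2$, and up to a factor $\log(1/\varepsilon)$ otherwise. For polytopes and convex sets, the same estimator has an exponent that is only polylogarithmic in $1/\varepsilon$.

We have not optimized the dependence on $\alpha$. It remains open to remove the last logarithmic factor in high dimension, and to decide whether polytopes admit running time $d^{O(\log(2m))}\mathrm{poly}(1/\varepsilon)$.
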